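# Exact Rates of Distributed Mirror Descent with Integral Feedback at Boundary Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed mirror descent with integral feedback is known to converge exponentially to an interior minimizer. With the negative entropy, however, the minimizer often lies on the boundary. We ask whether the network is then as fast as centralized mirror descent. We show that each agent has its own convergence exponent, that these exponents average to the centralized one, and that they depend on the initial point. We compute them in the limit of a small learning rate $\eta$. If a vanishing coordinate starts well above $\eta^2$, all agents attain the centralized exponent. If the agents start near the minimizer, with that coordinate well below $\eta^2$, the exponents form the endpoint of a billiard trajectory in the effective-resistance simplex of the graph. Hence, on every network and for almost all data, such a warm start gives a strictly worse rate. On a cycle the algorithm is a perturbed Toda lattice, and the eigenvalue gaps of an explicit Jacobi operator give the exponents throughout the transition. For strongly heterogeneous data on a cycle of $n$ agents, a warm start retains on average only $1/n$ of the centralized rate.

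## 1 Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging messages with their neighbors. The usual benchmark is the centralized method that sees the whole sum. Gradient descent with local averaging (Nedić and Ozdaglar, 2009) needs a diminishing step-size and falls short of this benchmark on strongly convex problems. Exponential convergence is restored by correction terms in discrete time (Shi et al., 2015) and by *integral feedback* in continuous time (Kia et al., 2015).

Sun and Shahrampour (2020a) brought integral feedback to distributed mirror descent (DMD). Sun and Shahrampour (2020b) proved local exponential convergence by linearization, and tested the method on least squares with the negative entropy over a cycle. Exponential rates for related schemes were obtained by Sun et al. (2021) and Borovykh et al. (2022). These analyses are built around an equilibrium of the mirror variable. For the entropy, there is no such equilibrium when a coordinate of the minimizer vanishes. In least squares, this happens whenever the unconstrained solution has a negative entry.

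For constrained problems, Yu and Açıkmeşe (2020) and Chen et al. (2021) give sublinear rates, and Qiu et al. (2026) give stationarity and consensus bounds for a broad class of kernels. In the centralized setting, Azizian et al. (2022) prove geometric decay along sharp boundary directions. Hou and Toh (2026) prove that an entropic ADMM for optimal transport has a strictly complementary limit and converges R-linearly. None of these results determines the rate of DMD at the boundary.

In this work we ask what that rate is, and whether it matches the centralized one. At a boundary solution the integrators have a continuum of possible limits, and the limit they select *is* the vector of convergence exponents. Linearization therefore cannot find the rate, which depends on the entire trajectory. We solve this selection problem for small learning rates, on both sides of a threshold in the initial point and on every connected graph (Theorem 3). On the cycle we also resolve the transition (Theorem 6). To our knowledge, these are the first exact boundary rates for DMD.

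We remark that several of our tools come from other fields. The simplex of a graph is due to Fiedler (2011); see also Devriendt (2020). The passage from exponential potentials to billiards is familiar in cosmology (Damour et al., 2003). On the cycle we use the variables of Flaschka (1974) and the sorting property of the Toda flow found by Moser (1975). The unperturbed lattice is a form of the cylindrical Toda equations, whose integrability is classical (see Tracy and Widom, 1998). Our energy argument for positivity of the exponents is akin to one in Deift et al. (2020).

## 2 Problem Formulation

**Notation:** We write $[n]=\{1,\dots,n\}$, $[x]_k$ for the $k$-th entry of $x\in\mathbb R^d$, and $\|\cdot\|$ for the Euclidean or operator norm. Entries of vectors in $\mathbb R^n$ correspond to agents and carry plain subscripts. The all-ones vector in $\mathbb R^n$ is $\mathbf 1$, and $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$. The symbols $\otimes$ and $\dagger$ denote the Kronecker product and the pseudo-inverse. Exponentials, logarithms and inequalities act entrywise. We write $a\asymp b$ for $cb\le a\le Cb$, with constants as in Section 2.4.

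### 2.1 Distributed Optimization

On the orthant $\mathcal X=[0,\infty)^d$, a group of $n\ge2$ agents solves

$$\underset{x\in\mathcal X}{\text{minimize}}\quad F(x)=\sum_{i=1}^n f_i(x).\tag{1}$$

**Assumption 1.** Each $f_i$ is convex on $\mathcal X$ and twice continuously differentiable on a neighborhood of $\mathcal X$.

**Assumption 2.** $F$ is strongly convex on $\mathcal X$. Its minimizer is denoted by $x^\star$.

Let $A=\{k:[x^\star]_k=0\}$ be the *active* coordinates and $B=[d]\setminus A$ the *free* ones. Then $[\nabla F(x^\star)]_k=0$ for $k\in B$.

**Assumption 3.** $A$ is nonempty, and $[\nabla F(x^\star)]_k>0$ for all $k\in A$.

This is strict complementarity. Without it, even centralized entropic mirror descent can be sublinear (Azizian et al., 2022).

### 2.2 Network Settings

The agents are the nodes of a simple undirected graph with Laplacian $\mathcal L$. The neighborhood of agent $i$ is $\mathcal N_i$.

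**Assumption 4.** The graph is connected.

Consequently $\mathcal L\mathcal L^\dagger=\Pi$, and the principal submatrix $\mathcal L_{II}$ is positive definite for every nonempty proper subset $I\subset[n]$.

### 2.3 Mirror Descent

We use the negative entropy $\phi(x)=\sum_k([x]_k\log[x]_k-[x]_k)$, so that $\nabla\phi^\star(z)=e^z$. Its Bregman divergence is

$$\mathcal D_\phi(x^\star,x)=\sum_{k\in A}[x]_k+\sum_{k\in B}\Big([x^\star]_k\log\frac{[x^\star]_k}{[x]_k}-[x^\star]_k+[x]_k\Big).$$

Our benchmark is mirror descent on the average cost, with learning rate $\eta>0$:

$$\dot z=-\frac{\eta}{n}\nabla F(x),\qquad x=e^z.\tag{2}$$

Since $x(t)\to x^\star$, an active coordinate decays with the *centralized exponent* $\eta[\nabla F(x^\star)]_k/n$, whatever the initial point.

### 2.4 Distributed Mirror Descent with Integral Feedback

Stack the local variables into $\mathbf x,\mathbf y,\mathbf z\in\mathbb R^{nd}$ and the local gradients into $\nabla f(\mathbf x)$. Let $\mathbf L=\mathcal L\otimes I_d$. The algorithm of Sun and Shahrampour (2020b), applied to the costs $\eta f_i$ from a common point $x_0>0$, is

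$$\dot{\mathbf z}=-(\eta\nabla f(\mathbf x)+\mathbf L\mathbf x+\mathbf y),\qquad \dot{\mathbf y}=\mathbf L\mathbf x,\qquad \mathbf x=e^{\mathbf z},\tag{3}$$

with $\mathbf x(0)=\mathbf 1\otimes x_0$ and $\mathbf y(0)=0$. It reduces to (2) when every agent holds $F/n$. We set $\mathbf x^\star=\mathbf 1\otimes x^\star$ and $\tilde{\mathbf x}=\mathbf x-\mathbf x^\star$. Subscripts $A$ and $B$ select the active and free coordinates of all agents.

Fix $\kappa>1$ with $\kappa^{-1}<[x^\star]_k<\kappa$ for $k\in B$. We consider parameters satisfying

$$0<\eta\le\kappa,\qquad 0<[x_0]_k\le\kappa\ \ (k\in[d]),\qquad [x_0]_k\ge\kappa^{-1}\ \ (k\in B).$$

Every positive pair $(\eta,x_0)$ is covered by some $\kappa$. Positive constants $c,C$ may change between lines. They depend on the costs, the graph and $\kappa$, but **not on $\eta$, $x_0$ or $t$**.

## 3 Main Results

For a given coordinate $k$, which we suppress in the notation, define

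$$g_i=[\nabla f_i(x^\star)]_k,\qquad G=\sum_i g_i,\qquad \bar g=\frac Gn\mathbf 1,\qquad s=\frac{[x_0]_k}{\eta^2}.$$

If $k$ is active then $G>0$, although individual $g_i$ may be negative. We also put

$$\delta=\big(\mathcal D_\phi(x^\star,x_0)+\eta^2\big)^{1/2}.$$

Thus $\delta\le C$, and $\delta\to0$ means that $\eta\to0$ and $x_0\to x^\star$. Our first result shows that the exponents we want to compute exist.

**Theorem 1.** *Under Assumptions 1–4, $\mathbf x(t)\to\mathbf x^\star$ exponentially for every $\eta>0$ and $x_0>0$. For each $k\in A$ there are $\rho_1,\dots,\rho_n>0$ such that $e^{\rho_it}[x_i(t)]_k$ has a finite positive limit for every $i$, and*

$$\rho_1+\dots+\rho_n=\eta G.\tag{4}$$

Convexity gives $F(x_i)-F(x^\star)\ge G[x_i]_k$, and the two sides are asymptotically equal when $d=1$. So $\min_i\rho_i$ limits the rate of the network. By (4), this minimum is at most the centralized exponent, with equality only if $\rho=\eta\bar g$.

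### 3.1 Coordinate Transformation

For any coordinate $k$, active or free, define vectors in $\mathbb R^n$ by

$$u_i=[x_i]_k,\qquad p_i=\eta g_i+[y_i]_k,\qquad r_i=\eta[\nabla f_i(x_i)-\nabla f_i(x^\star)]_k,\qquad \omega=r+\mathcal Lu.$$

Then (3) becomes

$$\dot u_i=-u_i(p_i+\omega_i),\qquad \dot p=\mathcal Lu,\qquad u(0)=s\eta^2\mathbf 1,\qquad p(0)=\eta g.\tag{5}$$

In particular, $\mathbf 1^\top p=\eta G$ at all times.

We next separate the mean motion from the disagreement. Let

$$\xi=\Big(\prod_iu_i\Big)^{1/n},\qquad \zeta=\log(u/\xi),\qquad q=\frac{\eta G+\mathbf 1^\top r}{n},\qquad v=\Pi(p+r).$$

Both $\zeta$ and $v$ are orthogonal to $\mathbf 1$, and

$$\dot\xi=-q\xi,\qquad \dot\zeta=-v-\mathcal Lu,\qquad \dot v=\mathcal Lu+\Pi\dot r.\tag{6}$$

We measure the disagreement with

$$U=\mathbf 1^\top u-n\xi=\xi\sum_i(e^{\zeta_i}-1-\zeta_i),\qquad W=U+\tfrac12v^\top\mathcal L^\dagger v,\qquad Z=\zeta^\top\mathcal L^\dagger v.$$

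We have $\dot U=-qU-u^\top v-u^\top\mathcal Lu$ and $2|u^\top v|\le u^\top\mathcal Lu+v^\top\mathcal L^\dagger v$. Therefore

$$\dot W=-qU-u^\top\mathcal Lu+v^\top\mathcal L^\dagger\dot r,\tag{7}$$

$$\dot Z\le-\tfrac12v^\top\mathcal L^\dagger v+\tfrac12u^\top\mathcal Lu+\zeta^\top u+\zeta^\top\mathcal L^\dagger\dot r.\tag{8}$$

Finally, $\zeta^\top u=\xi\sum_i\zeta_i(e^{\zeta_i}-1)$, so

$$U\asymp\zeta^\top u\asymp\xi\|\zeta\|^2\qquad\text{whenever }\|\zeta\|\le C.\tag{9}$$

Below, differential inequalities for the square root of an energy are used in integrated form. At zeros of the energy they are justified by adding a positive constant under the root and letting it tend to zero.

### 3.2 Exponential Convergence

**Proof of Theorem 1.** Fix $k\in A$. By Lemma 2 below, $u$ is bounded, and $u$ and $\omega$ are integrable. Hence (5) shows that $p(t)$ has a limit $\rho$ satisfying (4), and that $t^{-1}\log u_i(t)\to-\rho_i$. Boundedness of $u$ gives $\rho\ge0$.

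Suppose that $I=\{i:\rho_i=0\}$ is nonempty. It is a proper subset of $[n]$ by (4). Define

$$\pi(t)=-\mathcal L_{II}\int_t^\infty u_I,\qquad H=\sum_{i\in I}u_i+\tfrac12\pi^\top\mathcal L_{II}^{-1}\pi>0.$$

We have $p_I(t)=-\int_t^\infty(\mathcal Lu)_I$, and $u_j$ decays exponentially for $j\notin I$. Thus $p_I-\pi$ decays exponentially. Moreover,

$$\dot H=-u_I^\top(p_I-\pi+\omega_I)\ge-\|p_I-\pi+\omega_I\|\,H.$$

The coefficient of $H$ is integrable, so $H$ stays bounded away from zero. This is impossible, because $\pi\to0$ and $u$ is integrable. Hence $\rho>0$.

It follows that $u$ and $p-\rho$ decay exponentially. Then $\frac{d}{dt}(\log u_i+\rho_it)=\rho_i-p_i-\omega_i$ is integrable, which gives the asserted limits. The free coordinates converge exponentially by Lemma 2(b). ∎

We now provide the lemma. It uses a boundary version of the Lyapunov function of Sun and Shahrampour (2020a). Let $y_i^\star=\eta\big(\frac1n\nabla F(x^\star)-\nabla f_i(x^\star)\big)$, let $\tilde{\mathbf y}=\mathbf y-\mathbf y^\star$, and put

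$$V=\sum_i\mathcal D_\phi(x^\star,x_i)+\tfrac12\tilde{\mathbf y}^\top\mathbf L^\dagger\tilde{\mathbf y}.$$

**Lemma 2.** *Under Assumptions 1–4, the solution of (3) exists for all $t\ge0$. It satisfies $\|\mathbf x\|+\|\mathbf y\|\le C$ and $\mathbf x_B\ge c$, and the following hold.*

*(a) $\dot V\le-c\eta(\|\tilde{\mathbf x}\|^2+\|\mathbf x_A\|)$, and $\eta\int_t^\infty\|\tilde{\mathbf x}\|\le C\sqrt{V(t)}\le C\delta$.*

*(b) If $\mathbf x_A$ decays exponentially, then so does $\tilde{\mathbf x}$.*

*(c) For each $k\in A$,*

$$\sup_t\|u\|\le C(1+s)\eta^2,\qquad \int_0^\infty\|u\|\le C(1+s)\eta,\qquad \int_0^\infty\|\omega\|\le C\sqrt{1+s}\,\delta.$$

**Proof.** Let $\Theta(\mathbf x)=\tilde{\mathbf x}^\top(\nabla f(\mathbf x)-\nabla f(\mathbf x^\star))\ge0$. Since $\tilde{\mathbf y}$ lies in the range of $\mathbf L$,

$$\dot V=\tilde{\mathbf x}^\top(\dot{\mathbf z}+\tilde{\mathbf y})=-\eta\Theta(\mathbf x)-\mathbf x^\top\mathbf L\mathbf x-\frac\eta n\sum_i\sum_{k\in A}[\nabla F(x^\star)]_k[x_i]_k.$$

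So $V\le V(0)\le C\delta^2$, which gives the bounds on $\mathbf x$ and $\mathbf y$. Then $\dot{\mathbf z}$ is bounded, and the solution is global.

Let $\bar{\mathbf x}$ be the projection of $\mathbf x$ onto the consensus subspace. Strong convexity gives $\Theta(\bar{\mathbf x})\ge c\|\bar{\mathbf x}-\mathbf x^\star\|^2$. On bounded sets we also have $|\Theta(\mathbf x)-\Theta(\bar{\mathbf x})|\le C\|\mathbf x-\bar{\mathbf x}\|\|\tilde{\mathbf x}\|$. Young's inequality and connectivity yield $\Theta(\mathbf x)+C\mathbf x^\top\mathbf L\mathbf x\ge c\|\tilde{\mathbf x}\|^2$. As $\Theta\ge0$ and $\eta\le\kappa$, we obtain

$$\eta\Theta(\mathbf x)+\mathbf x^\top\mathbf L\mathbf x\ge c\eta\|\tilde{\mathbf x}\|^2.\tag{10}$$

This proves the first claim in (a). In particular, $\eta\int_t^\infty\|\mathbf x_A\|\le CV(t)$.

Let $V_B$ be the part of $V$ contributed by the free coordinates, and let $\tilde{\mathbf z}_B=\log\mathbf x_B-\log\mathbf x_B^\star$. Then $V_B\asymp\|\tilde{\mathbf x}_B\|^2+\|\tilde{\mathbf y}_B\|^2$ and $\|\tilde{\mathbf z}_B\|\le C\|\tilde{\mathbf x}_B\|$. Applying (10) at the point where $\mathbf x_A$ is replaced by zero gives

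$$\dot V_B\le-c\eta\|\tilde{\mathbf x}_B\|^2+C\eta\|\tilde{\mathbf x}_B\|\|\mathbf x_A\|.$$

From (3) and Young's inequality,

$$\frac{d}{dt}\big(\tilde{\mathbf z}_B^\top\tilde{\mathbf y}_B\big)\le-\tfrac12\|\tilde{\mathbf y}_B\|^2+C\|\tilde{\mathbf x}_B\|^2+C\|\tilde{\mathbf y}_B\|\|\mathbf x_A\|.$$

For a small constant $\epsilon>0$, the function $\Lambda=V_B+\epsilon\eta\,\tilde{\mathbf z}_B^\top\tilde{\mathbf y}_B$ therefore satisfies $\Lambda\asymp V_B$ and

$$\frac d{dt}\sqrt\Lambda\le-c\eta\sqrt\Lambda+C\eta\|\mathbf x_A\|.$$

This implies (b). Integration gives $\eta\int_t^\infty\sqrt\Lambda\le C\sqrt{V(t)}+CV(t)$, which completes (a).

For (c), let $E=\mathbf 1^\top u+\frac12p^\top\mathcal L^\dagger p$. Then $E(0)\le C(1+s)\eta^2$, and (5) gives

$$\dot E=-\frac{\eta G}{n}\mathbf 1^\top u-u^\top\mathcal Lu-u^\top r\le-\frac{\eta G}{n}\mathbf 1^\top u+\|r\|E.$$

By (a), $\int_0^\infty\|r\|\le C\delta\le C$. Grönwall's inequality gives $E\le CE(0)$, and then $\eta\int_0^\infty\mathbf 1^\top u\le CE(0)$. The bound on $\omega=r+\mathcal Lu$ follows because $(1+s)\eta^2\le\delta^2$. ∎

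### 3.3 Exponents on a General Network

Fix $k\in A$. By Theorem 1, the vector $\rho/\eta$ lies in the simplex

$$\Delta=\{P\in\mathbb R^n:P\ge0,\ \mathbf 1^\top P=G\}.$$

We equip its tangent space with the inner product $w^\top\mathcal L^\dagger w'$. The squared distance between vertices $i$ and $j$ is then $G^2$ times the effective resistance between agents $i$ and $j$. Up to scale, $\Delta$ is Fiedler's simplex of the graph.

The $i$-th column $\ell_i$ of $\mathcal L$ is normal to the facet $\{P_i=0\}$. Reflection in that facet is given, for both points and velocities, by the linear map

$$R_iP=P-\frac{2P_i}{\mathcal L_{ii}}\,\ell_i.$$

Launch a billiard ball in $\Delta$ from the center $\bar g$ with velocity $g-\bar g$. Its position at time $\theta$ is

$$M\big(\bar g+\theta(g-\bar g)\big),\tag{11}$$

where $M$ is the product of the reflections made so far, with the latest on the left. Call $g$ *regular* if, up to time $1$, the ball makes finitely many reflections, meets only one facet at each, and ends in the interior. In that case let $\Phi(g)=Mg$ be its position at time $1$.

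**Theorem 3 (Main Result).** *Let Assumptions 1–4 hold, and let $k\in A$.*

*(i) Cold start. There is $\alpha>0$, independent of $\eta$ and $x_0$, such that*

$$\|\rho/\eta-\bar g\|\le Cs^{-\alpha}.$$

*(ii) Warm start. If $g$ is regular, then*

$$\rho/\eta\to\Phi(g)\qquad\text{as }s\to0\text{ and }\delta\to0.$$

*(iii) Almost every $g$ in the hyperplane $\{\mathbf 1^\top g=G\}$ is regular and satisfies $\min_i\Phi_i(g)<G/n$.*

**Proof.** (i) Since $\rho/\eta\in\Delta$, we may assume that $s$ is large. Then $\eta\le\sqrt{\kappa/s}$ is small, and Lemma 4 below applies. With $h=\|\dot{\mathbf x}\|+\eta\|\tilde{\mathbf x}\|$, it gives

$$W\le C\eta^2,\qquad \int_t^\infty h\le C(e^{-c\eta t}+\eta).\tag{12}$$

We have $\|r\|\le Ch$, $\|\dot r\|\le C\eta h$ and $U\le C\eta\sqrt W$. Hence (7) yields

$$\dot W\le-\frac{\eta G}{n}U-u^\top\mathcal Lu+C\eta h\sqrt W.\tag{13}$$

Let $T=\frac{n\log s}{2\eta G}$. By (6) and $\int_0^\infty\|r\|\le C$, on $[0,T]$ we have

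$$\xi(t)\ge cs\eta^2e^{-\eta Gt/n}\ge c\sqrt s\,\eta^2.$$

On this interval $U/\xi\le C$, so $\|\zeta\|\le C$. Then (9) gives $\zeta^\top u\le CU$ and $\eta\|\zeta\|\le C\sqrt U$, and hence $\eta|Z|\le CW$.

For a small constant $\epsilon>0$, the function $W_1=W+\epsilon\eta Z$ is thus comparable to $W$ on $[0,T]$. By (8) and (13), it satisfies there

$$\frac d{dt}\sqrt{W_1}\le-c\eta\sqrt{W_1}+C\eta h.$$

After time $T$, (13) still gives $\frac d{dt}\sqrt W\le C\eta h$. Integrating from $T/2$ and using (12), we find

$$\limsup_{t\to\infty}\sqrt{W(t)}\le C\eta e^{-c\eta T}+C\eta\int_{T/2}^\infty h\le C\eta(e^{-c\eta T}+\eta)\le C\eta s^{-\alpha}$$

for some $\alpha>0$. The claim follows because $\|v\|\le C\sqrt W$ and $v(t)\to\rho-\eta\bar g$.

(ii) Take a sequence of parameters with $s,\delta\to0$. It suffices to prove the claim along a subsequence. Let $N=\log(1/s)$, introduce the time $\sigma=\eta t/N$, and put

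$$X=\frac u{\eta^2},\qquad Q=-\frac{\log X}N,\qquad P=\frac p\eta,\qquad m=\frac1\eta\int_0^tu\,dt'=N\int_0^\sigma X\,d\sigma'.$$

By Lemma 2(c), $X$ and $m$ are uniformly bounded, and $\int_0^\infty\|\omega\|\,dt\to0$. Equation (5) gives

$$P=g+\mathcal Lm,\qquad Q(\sigma)=\mathbf 1+\int_0^\sigma P\,d\sigma'+o(1),$$

where the error is uniform in $\sigma$.

The entries of $m$ are nondecreasing. By Helly's selection theorem, along a subsequence $m\to m^\circ$ pointwise. Then $P\to P^\circ=g+\mathcal Lm^\circ$ pointwise, and $Q\to Q^\circ=\mathbf 1+\int_0^\sigma P^\circ$ locally uniformly. The bound on $X$ gives $Q^\circ\ge0$.

If $Q_j^\circ>0$ on a compact interval, then $NX_j=Ne^{-NQ_j}\to0$ uniformly there, so $m_j^\circ$ is constant on it. Hence $P^\circ=g$ initially, and $P^\circ$ is constant on every interval where $Q^\circ>0$.

*A single collision.* Suppose that $Q^\circ$ reaches the boundary of the orthant at time $\sigma_1$, with velocity $P^-$, and that only its $i$-th entry vanishes. Then $P_i^-<0$. Choose a small interval around $\sigma_1$ on which the other entries stay positive. By (5), the quantity $K=X_i+P_i^2/(2\mathcal L_{ii})$ satisfies

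$$dK=-X_i\omega_i\,dt-\frac{P_i}{\mathcal L_{ii}}\sum_{j\in\mathcal N_i}dm_j.$$

Its total variation on the interval tends to zero. Evaluating at the left endpoint, we see that $K\to(P_i^-)^2/(2\mathcal L_{ii})$ uniformly. Since $\int X_i\,d\sigma\le C/N\to0$, it follows that $|P_i^\circ|=|P_i^-|$ almost everywhere on the interval.

Only $m_i^\circ$ varies there, so $P_i^\circ$ is nondecreasing. It cannot stay negative after $\sigma_1$, since $Q_i^\circ\ge0$. It therefore jumps to $-P_i^-$ at $\sigma_1$. The jump of $P^\circ$ is a multiple of $\ell_i$, so the outgoing velocity is $R_iP^-$.

*The whole trajectory.* The reflection $R_i$ fixes $Q^\circ(\sigma_1)$. By induction over such collisions, $Q^\circ(\sigma)=M(\mathbf 1+\sigma g)$, with $M$ the product of the reflections so far. For $\theta=\sigma G/(n+\sigma G)\in[0,1)$, we have

$$\frac{G}{n+\sigma G}\,Q^\circ(\sigma)=M\big(\bar g+\theta(g-\bar g)\big).$$

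This is the billiard (11). Regularity ensures that every collision is of the type just treated and that there is a last one. After it, $P^\circ=\Phi(g)>0$.

*The limit $t\to\infty$.* Fix $\sigma_2>0$ after the last collision, and let $t_2=N\sigma_2/\eta$. Then $X(\sigma_2)\to0$ and $P(\sigma_2)\to\Phi(g)$. For as long as $P\ge\Phi(g)/2$ continues to hold, (5) gives

$$u_i(t)\le Cu_i(t_2)e^{-\eta\Phi_i(g)(t-t_2)/2}.$$

During this time, $m$ and $P$ change by at most $C\|X(\sigma_2)\|\to0$. So, far enough along the sequence, the inequality $P\ge\Phi(g)/2$ never fails. We conclude that $\rho/\eta=P(\infty)\to\Phi(g)$.

(iii) Almost every $g$ is regular by Lemma 5 below. If $\min_i\Phi_i(g)=G/n$, then $\Phi(g)=\bar g$. Thus $g=M^{-1}\bar g$ for one of countably many products $M$. ∎

Part (i) shows that, from any fixed $x_0$, the network matches the centralized exponent as $\eta\to0$. Parts (ii) and (iii) show that a sufficiently warm start almost always loses this property. The loss can be arbitrarily large on every graph, including the complete graph. Indeed, if $g>0$, the ball meets no wall and $\Phi(g)=g$. Each agent then keeps its private exponent, however small.

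We now provide the two lemmas used in the proof.

**Lemma 4.** *Under Assumptions 1–4, there is $\eta_0>0$, independent of $x_0$, such that (12) holds for every coordinate whenever $\eta\le\eta_0$.*

**Proof.** Note that $U$ is the sum of the scalar divergences $\mathcal D_\phi(\xi,u_i)$. The entropy is strongly convex on bounded sets, so $\|\mathcal Lu\|\le C\|u-\xi\mathbf 1\|\le C\sqrt U$. Recall also that $\dot u_i=-u_i(q+v_i+(\mathcal Lu)_i)$ and $\|\dot r\|\le C\eta\|\dot{\mathbf x}\|$.

For a free coordinate, $c\le u_i\le C$ and $|q|\le C\eta\|\tilde{\mathbf x}\|$. Hence $u^\top\mathcal Lu\asymp\|\zeta\|^2\asymp U\asymp\zeta^\top u$. For small constants $\epsilon$ and $\eta_0$, (7) and (8) show that $W_2=W+\epsilon Z\asymp W$ and

$$\frac d{dt}\sqrt{W_2}\le-c\sqrt{W_2}+C\eta\|\dot{\mathbf x}\|,\qquad \|\dot u\|\le C\big(\sqrt{W_2}+\eta\|\tilde{\mathbf x}\|\big).$$

For an active coordinate, $\|u\|\le\|\tilde{\mathbf x}\|$ and $-C\eta\|\tilde{\mathbf x}\|\le q\le C\eta$. Hence

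$$\frac d{dt}\sqrt W\le C\eta\|\tilde{\mathbf x}\|\sqrt W+C\eta\|\dot{\mathbf x}\|,\qquad \|\dot u\|\le C\|\tilde{\mathbf x}\|\big(\eta+\sqrt W\big).$$

Let $Y_B=\sum_{k\in B}\sqrt{W_2}$ and $Y=\eta+Y_B+\sum_{k\in A}\sqrt W$. The bounds on $\dot u$ give $\|\dot{\mathbf x}\|\le C(Y_B+\|\tilde{\mathbf x}\|Y)$. Summing the differential inequalities and decreasing $\eta_0$, we obtain

$$\dot Y\le-cY_B+C\eta\|\tilde{\mathbf x}\|Y.$$

The agents start at a common point, so $U(0)=0$ and $Y(0)\le C\eta$. Lemma 2(a) and Grönwall's inequality give $Y\le C\eta$ and $\int_0^\infty Y_B\le C\eta$. This proves $W\le C\eta^2$.

In each coordinate, $\tilde{\mathbf y}$ equals $\Pi p=v-\Pi r$, so $\|\tilde{\mathbf y}\|\le C\eta$. Therefore $V\le C(\|\tilde{\mathbf x}\|^2+\|\mathbf x_A\|+\eta^2)$. Lemma 2(a) now yields $\dot V\le-c\eta V+C\eta^3$, and thus $\sqrt{V(t)}\le C(e^{-c\eta t}+\eta)$. Finally, $h\le C(Y_B+\eta\|\tilde{\mathbf x}\|)$, so $\int_t^\infty h\le C\eta+C\sqrt{V(t)}$. ∎

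**Lemma 5.** *Almost every $g$ with $\mathbf 1^\top g=G$ is regular.*

**Proof.** We first show that reflections cannot accumulate in finite time, a fact that goes back to Sinai (1978). Suppose they do, and let $I$ index the facets hit infinitely often. The speed is constant, so the ball has a limiting position. All these facets contain it, and hence $I\ne[n]$.

Eventually the velocity $w$ changes only by positive multiples of $\ell_i$ with $i\in I$. Since $w$ is bounded and $\mathcal L_{II}$ is invertible, these multiples are summable, and $w$ converges. Each $w_i$ with $i\in I$ changes sign infinitely often, so $w_I\to0$. But the reflections $R_i$ with $i\in I$ preserve the positive quantity $w_I^\top\mathcal L_{II}^{-1}w_I$, a contradiction.

Thus regularity can fail only after a finite product $M$ of reflections, and only in two ways. The ball may end on a facet, in which case $(Mg)_i=0$ for some $i$. Or it may meet two facets at a positive time. Then, by (11), $g$ lies in the affine hull of $\bar g$ and $M^{-1}\{P:\mathbf 1^\top P=G,\ P_i=P_j=0\}$ for some $i\ne j$. In both cases $g$ belongs to one of countably many affine sets of dimension at most $n-2$. ∎

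### 3.4 Exponents on a Cycle

Let the graph be a cycle with $n\ge3$, and extend the agent index periodically to $\mathbb Z$. For $\omega=0$, system (5) reads

$$\frac{d^2}{dt^2}\log u_i=u_{i-1}-2u_i+u_{i+1},$$

which is the Toda lattice. This allows us to treat every $g$ and every $s$.

For real sequences with $a_{j+n}=a_j\ge0$ and $b_{j+n}=b_j+G$, define an operator on $\ell^2(\mathbb Z)$ by

$$(J(a,b)\psi)_j=a_j\psi_{j-1}+b_j\psi_j+a_{j+1}\psi_{j+1}.$$

It is a bounded perturbation of a diagonal operator whose entries tend to $\pm\infty$. So it is self-adjoint with compact resolvent, and any two such operators differ by a bounded one.

Along a segment from $J$ to $J'$, the eigenvalues form analytic branches with slopes at most $\|J-J'\|$ in absolute value (Kato, 1976, Section VII.3). Since the parameter set is convex, there is a continuous nondecreasing enumeration $\lambda_j(a,b)$, $j\in\mathbb Z$, of the eigenvalues with multiplicity. Each $\lambda_j$ is $1$-Lipschitz in $J$, and the enumeration is unique up to a shift of the index. We fix the shift by requiring $\lambda_j(0,b)=b_j$ when $b$ is nondecreasing.

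Let $S_0=0$ and $S_j-S_{j-1}=g_j$ for $j\in\mathbb Z$. Taking $a$ to be the constant sequence $\sqrt s$, define the eigenvalue gaps

$$\gamma_i(s)=\lambda_i(\sqrt s,S)-\lambda_{i-1}(\sqrt s,S),\qquad i\in[n].$$

**Theorem 6.** *Let Assumptions 1–3 hold on a cycle, and let $k\in A$. There is $\beta>0$, independent of $\eta$ and $x_0$, such that for all $i\in[n]$,*

$$|\rho_i/\eta-\gamma_i(s)|\le C\min\{(1+s)\delta,\ \delta^\beta\}.$$

*In particular, the error tends to zero as $\delta\to0$, uniformly in $s\in(0,\infty)$.*

**Proof.** Introduce the Flaschka variables

$$a_j=\frac{\sqrt{u_j}}\eta,\qquad b_j=S_j+\frac1\eta\int_0^t(u_j-u_{j+1}).$$

Then $b_j-b_{j-1}=p_j/\eta$, and (5) becomes

$$2\dot a_j=-\eta a_j(b_j-b_{j-1})-a_j\omega_j,\qquad \dot b_j=\eta(a_j^2-a_{j+1}^2).\tag{14}$$

Initially $(a,b)=(\sqrt s,S)$. By Theorem 1, $a\to0$ and $b\to b^\infty$, where $b_j^\infty-b_{j-1}^\infty=\rho_j/\eta>0$. The sequence $b^\infty$ is increasing, so $\lambda_j(a(t),b(t))\to b_j^\infty$. Lemma 8 below and Lemma 2(c) give

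$$|\rho_i/\eta-\gamma_i(s)|\le2\int_0^\infty\max_ja_j|\omega_j|\,dt\le C(1+s)\delta.\tag{15}$$

For the second bound, fix $s$, let $x_0$ equal $x^\star$ on $B$ and $s\eta^2$ on $A$, and send $\eta\to0$. Comparing (15) with Theorem 3(i) shows that $|\gamma_i(s)-G/n|\le Cs^{-\alpha}$. Applying Theorem 3(i) once more, we get $|\rho_i/\eta-\gamma_i(s)|\le Cs^{-\alpha}$ for all parameters. We use this bound when $s\ge\delta^{-1/2}$ and (15) otherwise. The claim follows with $\beta=\min\{1,\alpha\}/2$. ∎

At $s=0$ the operator is diagonal, and the exponents have an elementary description.

**Corollary 7.** *In the setting of Theorem 6, the following hold.*

*(a) Mark $S_1,\dots,S_n$ on the circle $\mathbb R/G\mathbb Z$. The $n$ gaps between consecutive points are the numbers $\gamma_i(0)$. They are assigned to agents by sorting $(S_j)_{j\in\mathbb Z}$ into $(\lambda_j)_{j\in\mathbb Z}$, indexed so that $\sum_{j=1}^n\lambda_j=\sum_{j=1}^nS_j$. Moreover,*

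$$|\rho_i/\eta-\gamma_i(0)|\le4\sqrt s+C(1+s)\delta.$$

*(b) As $s,\delta\to0$, we have $\min_i\rho_i=o(\eta)$ if and only if the sum of the $g_i$ over some nonempty proper arc of the cycle is an integer multiple of $G$.*

*(c) Let $g=\bar g+\nu\chi$, where $\chi$ is a random vector with a density on $\mathbf 1^\perp$. Let $\Gamma=n\min_i\gamma_i(0)/G$ be the ratio of the slowest limiting warm-start exponent to the centralized one. As $\nu\to\infty$,*

$$\mathbb P(\Gamma>\tau)\to(1-\tau)^{n-1}\quad(0\le\tau\le1),\qquad \mathbb E\,\Gamma\to\frac1n.$$

**Proof.** The eigenvalues of $J(0,b)$ are the entries of $b$. The difference $\sum_{j=1}^n(\lambda_j(0,b)-b_j)$ is continuous in $b$, takes values in $G\mathbb Z$, and vanishes for nondecreasing $b$. So it vanishes identically. This determines the indexing, since a shift by one changes the sum by $G$. The estimate follows from (15) and $\|J(\sqrt s,S)-J(0,S)\|\le2\sqrt s$. This proves (a).

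A gap vanishes exactly when two of $S_1,\dots,S_n$ agree modulo $G$, which gives (b).

For (c), the vector $(S_1,\dots,S_{n-1})$ is an invertible affine image of $\nu\chi$. By the Riemann–Lebesgue lemma, all nonconstant Fourier coefficients of its law modulo $G$ tend to zero. These points therefore converge in law to independent uniform points on the circle, while $S_n\equiv0$. The gaps of such points are uniformly distributed on $\Delta$. The set $\{P\in\Delta:\min_iP_i>\tau G/n\}$ is a copy of the interior of $\Delta$ scaled by $1-\tau$, which gives the limit law. Since $0\le\Gamma\le1$, the mean converges as well. ∎

On a cycle, $R_i$ replaces $(P_{i-1},P_i,P_{i+1})$ by $(P_{i-1}+P_i,\,-P_i,\,P_{i+1}+P_i)$. This is the move in the pentagon problem of the 1986 International Mathematical Olympiad, generalized by Mozes (1990). Sorting partial sums is a known solution of that game. Corollary 7(a) says that its final position is the vector of warm-start exponents.

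It remains to prove the lemma used in Theorem 6.

**Lemma 8.** *Along a solution of (14) with $a>0$, every eigenvalue $\lambda$ of $J(a,b)$ is simple and satisfies $|\dot\lambda|\le\max_ja_j|\omega_j|$.*

**Proof.** For two eigenvectors $\psi,\psi'$ with the same eigenvalue, the Wronskian $a_j(\psi_{j-1}\psi'_j-\psi_j\psi'_{j-1})$ does not depend on $j$. It tends to zero at infinity, so the two vectors are proportional. Hence $\lambda$ is simple and differentiable in $t$. For a real unit eigenvector $\psi$, (14) gives

$$\dot\lambda=\psi^\top\dot J\psi=\eta\sum_ja_j\Big(a_j(\psi_j^2-\psi_{j-1}^2)-(b_j-b_{j-1})\psi_{j-1}\psi_j\Big)-\sum_ja_j\omega_j\psi_{j-1}\psi_j.$$

The eigenvalue equations at $j$ and $j-1$ imply

$$(b_j-b_{j-1})\psi_{j-1}\psi_j=a_j(\psi_j^2-\psi_{j-1}^2)-a_{j+1}\psi_{j-1}\psi_{j+1}+a_{j-1}\psi_{j-2}\psi_j.$$

So the first sum equals $\sum_j(a_ja_{j+1}\psi_{j-1}\psi_{j+1}-a_{j-1}a_j\psi_{j-2}\psi_j)$. This series converges absolutely and telescopes to zero. The Cauchy–Schwarz inequality bounds the second sum by $\max_ja_j|\omega_j|$ in absolute value. ∎

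## 4 Numerical Examples

We evaluate the formulas on two small networks; no simulation is involved. Take $d=1$ and $f_i(x)=\frac12(x+g_i)^2$ with $G>0$. Then $x^\star=0$, and Assumptions 1–3 hold. We compare the cold start $x_0=1$ with the warm start $x_0=\eta^4$ as $\eta\to0$.

**Star Network:** Let agent 1 be the center of a star with three leaves, and let $g=(-3,3,4,8)$. The cold start gives $\rho/\eta\to(3,3,3,3)$. The billiard ball meets a wall only once, at time $1/2$, on the facet $P_1=0$. The warm start therefore gives

$$\rho/\eta\to R_1g=(3,1,2,6).$$

Agent 2 is three times slower than the centralized method, although its own gradient is exactly the average.

**Cycle Network:** Take ten agents on a cycle, as in the experiment of Sun and Shahrampour (2020b), with

$$g=(31,-12,44,-27,8,20,-38,22,-9,11),\qquad G=50.$$

The cold start gives $\rho_i/\eta\to5$ for every agent. The partial sums are $31,19,63,36,44,64,26,48,39,50$, with total $420$. The block of the sorted sequence with the same total is

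$$(\lambda_1,\dots,\lambda_{10})=(19,26,31,36,39,44,48,50,63,64),$$

and $\lambda_0=14$. By Corollary 7, the warm start gives

$$\rho=\eta\,(5,7,5,5,3,5,4,2,13,1)+O(\eta^2).$$

The network is now five times slower.

**Resonance:** Change $(g_6,g_7)$ from $(20,-38)$ to $(19,-37)$. This alters $F$ only by an additive constant, but now $\lambda_9=\lambda_{10}=63$. The warm-start exponent of agent 10 falls to $O(\eta^2)$, although its own cost and those of its neighbors are unchanged.

## 5 Conclusion

We studied entropic DMD with integral feedback at a boundary minimizer. The agents share a fixed total of convergence exponents, and the initial point decides how it is divided. For a small learning rate, a cold start divides it evenly. A warm start divides it according to a billiard in the simplex of the graph. The change occurs at the scale $\eta^2$, and on a cycle it is described by the spectrum of a Jacobi operator. In practice, this suggests lifting the small coordinates of a warm start well above $\eta^2$ before running the algorithm.

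Our formulas are asymptotic in $\eta$ for a fixed network, and they concern the continuous-time dynamics on the orthant. Extensions to the probability simplex and to the Euler discretization remain open. We also do not know whether the $1/n$ law of Corollary 7 holds on general graphs, where it becomes an equidistribution question for the billiard.
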